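# Sharp Tail Bounds for Gossip Computation of U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pelckmans and Suykens (2009) bounded the error of the algorithm $U2$-*gossip* and asked for matching lower bounds. This paper determines its worst-case error up to universal constants, for every connected weighted graph, node, number of iterations and sufficiently small failure probability. For an i.i.d. sample we also prove a three-term bound which adapts to the degeneracy of the kernel, and show that it is sharp on every graph. The proofs use a renewal equation, a change of measure and a bounded substitute for Gaussian randomization.

**Keywords:** Gossip algorithm, U-statistics, Degenerate kernels, Concentration inequality, Lower bounds.

## 1. INTRODUCTION

In a *gossip algorithm*, the nodes of a network compute a function of all their data through exchanges between randomly drawn pairs of neighbors. For averages, the speed of such schemes is well understood, see Boyd et al. (2006). Pelckmans and Suykens (2009) extended the approach to second order U-statistics. We ask how large the error of their algorithms really is.

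Let node $v_j$ hold an observation $Z_j$, for $j=1,\dots,n$ and $n\ge4$. Let $h$ be a symmetric kernel with $h(z,z)=0$, scaled so that $|h|\le1$. With $H_{jk}=h(Z_j,Z_k)$, the quantities of interest are
$$U_n(v_i)=\frac1n\sum_jH_{ij},\qquad U_n=\frac1{n(n-1)}\sum_{j,k}H_{jk}.\tag{1}$$
If the sample is i.i.d. with law $P$, put $U=\mathbb Eh(Z_1,Z_2)$ and $h_1(z)=\mathbb Eh(z,Z_1)-U$. Hoeffding's decomposition
$$h(z,z')=U+h_1(z)+h_1(z')+h_2(z,z')\tag{2}$$
then defines $h_2$. Let $\sigma_1^2$ and $\sigma_2^2$ be the variances of $h_1(Z_1)$ and $h_2(Z_1,Z_2)$. Two cases occur:

- *Nondegenerate kernels* have $\sigma_1>0$, as is typical for the variance and for Kendall's $\tau$.
- *Degenerate kernels* have $\sigma_1=0$, as for kernel two-sample statistics under the null hypothesis.

The main theorem of Pelckmans and Suykens (2009) bounds the error of $U2$-gossip after $t$ iterations, with probability $1-\delta$, by
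$$\frac{\sqrt2\,n\|H\|_2}{1-\lambda_2^2}\sqrt{\frac{\ln(2n/\delta)}t}+\frac{n\lambda_2^2\|H\|_2}{(1-\lambda_2^2)t},\tag{3}$$
where $1-\lambda_2$ is the spectral gap of the mixing matrix. Their paper leaves two problems open: to find matching lower bounds, and to do without the global iteration count.

Colin et al. (2015) refined the bias term and introduced GoSta, a different algorithm in which neighbors also average their estimates. Colin et al. (2026) bounded its expected error and variance. For GoRank, which is $U1$-gossip with a comparison kernel, van Elst et al. (2025) obtained a normalized mean squared error $O(n/((1-\lambda_2)t))$. From a stationary start, inequalities for Markov chains (Fan et al. (2021)) and the theorem of Caputo et al. (2010) give a variance term of order $1/((1-\lambda_2)t)$. None of these results provides a lower bound for $U2$-gossip.

We prove two main results. Theorem 2 identifies the $p$th moment of the worst-case error, for every $p$, through a resolvent whose argument depends on $p$. It improves the first term of (3) by a factor of order at least $n^{3/2}$. Theorem 3 gives, for an i.i.d. sample, the bound
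$$\sigma_1\sqrt{pg_1}+\sigma_2\sqrt{pg_2}+pg_1,\tag{4}$$
where $g_1$ is the mean return probability of a random walk and $g_2$ is the mean of its square. It also gives a matching worst-case lower bound at each level of $\sigma_1$.

For complete U-statistics, bounds like (4) go back to Arcones (1995) and Giné et al. (2000); Ke (2026) treats a deterministic set of pairs. Our comparison of swapped observations with independent walks follows an idea of Landim (1992) and Gärtner et al. (2007) for exclusion on $\mathbb Z^d$; see also Redig and Völlering (2010) for occupation times in that setting.

The letters $c,C,C'$ denote positive universal constants which may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The $i$th unit vector is $e_i$, and $1_n$ is the vector of ones. Relative entropy is written $\mathrm{KL}$. The *entropy inequality* is $\ln\mathbb E\exp F\ge\mathbb E_QF-\mathrm{KL}(Q\,|\,\mathbb P)$.

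Section 2 sets up the model. Section 3 treats $U_n(v_i)$, $U_n$ and $U$ in turn, and Section 4 concludes.

## 2. ASYNCHRONOUS TIME MODEL

At each iteration a uniformly drawn node calls a neighbor, chosen in proportion to the edge weights $a_{xy}$. The active pairs $e=\{x,y\}$ are therefore i.i.d., independent of the sample, with probabilities
$$\omega_e=\frac1n\Big(\frac{a_{xy}}{\sum_ka_{xk}}+\frac{a_{yx}}{\sum_ka_{yk}}\Big)\le\frac12 .$$
We assume that the pairs with $\omega_e>0$ form a connected graph. Put $q_x=\sum_{e\ni x}\omega_e$, so that $\sum_xq_x=2$, and
$$\Lambda=\sum_{e=\{x,y\}}\omega_e(e_x-e_y)(e_x-e_y)^T,\qquad W=I_n-\Lambda .$$
Let $0=\mu_1<\mu_2\le\dots\le\mu_n$ be the eigenvalues of $\Lambda$, with orthonormal eigenvectors $\phi_k$, and let $\lambda_k=1-\mu_k$.

Fix a node $v_i$ and a number of iterations $t\ge1$. Sums over $s$ run from $1$ to $t$ unless stated otherwise. Write
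$$\pi_s=W^se_i,\quad d_s=\pi_s-\tfrac1n1_n,\quad \bar d=\tfrac1t\sum_sd_s,\quad \rho_s=\pi_s(i),\quad r_s=d_s(i).$$
The error will be expressed through
$$R(\alpha)=\sum_{k\ge2}\frac{\phi_k(i)^2}{\alpha+\mu_k},\qquad \Phi(\theta)=\theta R\Big(\frac1t+\frac\theta n\Big),\qquad \Psi(p)=\min\Big\{1,\ \inf_{\theta>0}\Big[\Phi(\theta)+\frac p{\theta t}\Big]\Big\}.\tag{5}$$
We abbreviate $\bar R=R(1/t)/t$.

**Proposition 1. (The mixing matrix).** One has $\mu_n\le3/2$. For $0\le\beta\le1$,
$$\sum_{s=0}^t\frac{|r_s|}{(1+\beta)^s}\le25R\Big(\frac1t+\beta\Big),\qquad \frac1t\sum_s\|d_s\|_2^2\le25\bar R,\qquad \frac1t\sum_s\|d_s\|_1\le50n\bar R.\tag{6}$$

*Proof:* With $B$ the signed incidence matrix, $\Lambda$ has the same nonzero eigenvalues as $B^TB\,\mathrm{diag}(\omega)$. Row $e$ of this matrix has absolute sum at most $1+\omega_e\le3/2$. Hence $\mu_n\le 3/2$ and $1-|\lambda_k|\ge\mu_k/3$.

Both $|r_s|$ and $\|d_s\|_2^2$ are at most $\sum_{k\ge2}\phi_k(i)^2|\lambda_k|^s$. For $\alpha=\beta+1/t$ and $s\le t$ we have $(1+\beta)^{-s}\le\mathrm e(1+\alpha)^{-s}$. Summing the geometric series gives the first two bounds, since $9\mathrm e<25$.

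Let $T$ be the hitting time of $v_i$ for the walk with matrix $W$ started at $v_j$. Then $\pi_s(j)=\sum_{l=0}^s\mathbb P(T=l)\rho_{s-l}$, so that $\sum_sd_s(j)^+\le\sum_{l=0}^t|r_l|$. The last bound follows from $\|d_s\|_1=2\sum_jd_s(j)^+$. □

**Proposition 2. (The rate function).** The function $\Phi$ is continuous and increasing, with $\Phi(\theta)\le\theta t$. For $K\ge1$ one has $\Phi(K\theta)\le K\Phi(\theta)$ and $\Psi(Kp)\le K\Psi(p)$. For $p\ge1$,
$$\Phi(\theta)\ge\tfrac16\min\{\theta t,n,\theta/q_i\},\qquad \Psi(p)\ge c\min\{1,\sqrt{p/(q_it)}\},\tag{7}$$
$$\Phi(\theta)\ge\tfrac12\bar R\min\{\theta t,n\},\qquad c\min\{1,\sqrt{p\bar R},n\bar R\}\le\Psi(p)\le2\sqrt{p\bar R}.\tag{8}$$

*Proof:* The first claims are read off from (5). Since $\sum_{k\ge2}\phi_k(i)^2\ge3/4$ and $\sum_k\phi_k(i)^2\mu_k=q_i$, the Cauchy–Schwarz inequality gives $R(\alpha)\ge1/(2(\alpha+q_i))$. Comparing term by term,
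$$\frac{R(1/t)}{1+\theta t/n}\le R\Big(\frac1t+\frac\theta n\Big)\le R(1/t).$$
These give the bounds on $\Phi$. Optimizing over $\theta$ gives those on $\Psi$. □

**Proposition 3. (Moments and tails).**

(a) If $\ln\mathbb E\exp(\pm\theta F)\le A$ with $A\ge 0$ and $\theta>0$, then $\|F\|_p\le(A+2p)/\theta$ for $p\ge1$.

(b) Let a family of random variables satisfy $\sup_F\|F\|_p\asymp\Delta(p)$ for all $p\ge2$, where $\Delta(Kp)\le K\Delta(p)$ for $K\ge1$. There is a universal $\delta_0>0$ such that, for $\delta\le\delta_0$,
$$\sup_F\mathbb P\big(|F|>C\Delta(\ln\tfrac1\delta)\big)\le\delta\le\sup_F\mathbb P\big(|F|>c\Delta(\ln\tfrac1\delta)\big).\tag{9}$$

*Proof:* For (a), integrate $\mathbb P(\theta|F|>A+y)\le2\mathrm e^{-y}$. The left side of (9) is Markov's inequality. For the right side, choose $F$ with $\|F\|_p\ge c\Delta(p)$. Then $\|F\|_{2p}\le C\|F\|_p$. The Paley–Zygmund inequality for $|F|^p$ gives $\mathbb P(|F|>\|F\|_p/2)\ge\mathrm e^{-C'p}$, where $C'\ge1$. Take $p=\ln(1/\delta)/C'$. □

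Each theorem below is stated for moments, and (9) turns it into matching tail bounds.

## 3. GOSSIP ALGORITHMS FOR U-STATISTICS

### 3.1 Computing $U_n(v_i)$

Every node has a traveling register, which starts with a copy of its observation. Call the copy of $Z_j$ *token* $j$.

**Algorithm 1** ($U1$-gossip). At each iteration the active pair swaps its traveling registers. Every node then evaluates $h$ on its own observation and its traveling register, and adds the value to a running sum.

Let $X_s$ be the label of the token at $v_i$ after iteration $s$. Each token walks with transition matrix $W$, so $X_s$ has law $\pi_s$. The running sum is $z_i^t=\sum_sH_{iX_s}$, and the bias of $z_i^t/t$ is $\bar d^{\,T}He_i$.

We need a tool to separate the tokens. It is a version for paths of the inequality of Carlen et al. (2006) for uniform permutations. We prove it by entropy duality, as in Carlen and Cordero-Erausquin (2009), without optimizing the exponent.

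**Lemma 1. (Product inequality).** If $G_j>0$ is a function of the path of token $j$ up to iteration $t$, then $\mathbb E\prod_jG_j\le\prod_j(\mathbb EG_j^9)^{1/9}$.

*Proof:* Let $Q$ be a law on the pairs, and put $Q_x=\sum_{e\ni x}Q_e$ and $\kappa=\mathrm{KL}(Q|\omega)$. Let $\kappa_x$ be the relative entropy after all pairs not containing $x$ are merged into one atom. With $\ell(u,v)=u\ln(u/v)-u+v\ge0$,
$$\kappa_x=\sum_{e\ni x}\ell(Q_e,\omega_e)+\ell(1-Q_x,1-q_x).$$
The first terms add up to $2\kappa$ over $x$. The last term is at most $\kappa$, and we use this for the at most three nodes with $q_x>1/2$. For the other nodes it is at most $2(Q_x-q_x)^2$. If $\tau$ is the total variation distance between $Q$ and $\omega$, then $|Q_x-q_x|\le\tau$ and $\sum_x|Q_x-q_x|\le4\tau$. By Pinsker's inequality these nodes contribute at most $8\tau^2\le4\kappa$. Thus $\sum_x\kappa_x\le9\kappa$.

Now let $m_x(e)>0$ have mean one under $\omega$ and be constant on the pairs not containing $x$. Take $Q$ proportional to $\omega\prod_xm_x^{1/9}$. The entropy inequality gives $\mathbb E_Q\ln m_x\le\kappa_x$, so
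$$\ln\sum_e\omega_e\prod_xm_x(e)^{1/9}=\frac19\sum_x\mathbb E_Q\ln m_x-\kappa\le0 .$$

Let $M_j^s$ be the conditional mean of $G_j^9$ given the first $s$ iterations. It depends only on the path of token $j$ so far. Given these iterations, $M_j^{s+1}/M_j^s$ is a function $m_x$ as above, with $x$ the position of token $j$. These positions are distinct. Hence $\prod_j(M_j^s)^{1/9}$ is a supermartingale, which proves the claim. □

A single token obeys a renewal equation. Let $A_j=\sum_s\ln(1+k_s)1\{X_s=j\}$ with $k_s>-1$. Let $u_s$ be the mean of $\prod_{s<l\le t}(1+k_l1\{\text{at }v_i\text{ at time }l\})$ for a walk which is at $v_i$ at time $s$. Telescoping the product gives
$$u_s=1+\sum_{l>s}\rho_{l-s}k_lu_l,\qquad \mathbb E\,\mathrm e^{A_j}=1+\sum_s\pi_s(j)k_su_s.\tag{10}$$

**Lemma 2. (Concentration).** Let $F=\sum_sf(s,X_s)$ with $f$ deterministic and $|f|\le1$. For all $\theta>0$ and $p\ge1$,
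$$\ln\mathbb E\exp\big(\theta(F-\mathbb EF)\big)\le C\theta t\,\Phi(\theta),\qquad \|F-\mathbb EF\|_p\le Ct\,\Psi(p).\tag{11}$$

*Proof:* The second bound follows from the first, Proposition 3(a) and $|F|\le t$. Write $\Phi=\Phi(\theta)$. The first bound is trivial if $\Phi\ge1/5400$, so assume the contrary. Then (7) gives $\theta\le6\Phi<1/27$.

Exactly one token is at $v_i$ at any time, so adding a constant to $f$ leaves $F-\mathbb EF$ unchanged. Put $A_j=9\theta\sum_s(f(s,j)+2)1\{X_s=j\}$. By Lemma 1 it suffices to bound $\sum_j(\ln\mathbb E\,\mathrm e^{A_j}-\mathbb EA_j)$.

Fix $j$. The numbers $k_s$ in (10) lie in $[9\theta,54\theta]$. Define $w_s=1+\frac1n\sum_{l>s}k_lu_l$ and $y_s=u_s/w_s$. Then
$$w_{s-1}=w_s\Big(1+\frac{k_sy_s}n\Big),\qquad y_s-1=\sum_{l>s}r_{l-s}k_ly_l\frac{w_l}{w_s}.$$
Suppose $y_l\in[1/2,2]$ for all $l>s$. Then $w_l/w_s\le(1+\theta/n)^{-(l-s)}$, and (6) gives
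$$|y_s-1|\le2700\,\Phi\le1/2 .$$
By backward induction from $y_t=1$, this holds for all $s$. It follows that $0\le1-w_s/w_0\le C\min\{1,\theta t/n\}$.

By (10), $\mathbb E\,\mathrm e^{A_j}=w_0\big(1+\sum_sd_s(j)k_sy_sw_s/w_0\big)$. Also $\ln w_0\le\sum_sk_sy_s/n$ and $\mathbb EA_j\ge\sum_s\pi_s(j)(k_s-k_s^2)$. Therefore
$$\ln\mathbb E\,\mathrm e^{A_j}-\mathbb EA_j\le\sum_sk_s\Big[\frac{y_s-1}n+d_s(j)\Big(y_s\frac{w_s}{w_0}-1\Big)+\pi_s(j)k_s\Big].$$
Summing over $j$ and using $\|d_s\|_1\le2$ gives at most
$$C\theta t\Phi+C\theta\min\{1,\theta t/n\}\sum_s\|d_s\|_1+C\theta^2t .$$
The middle term is at most $C\theta t\Phi$ by (6) and (8). So is the last, because $\theta\le6\Phi$. □

**Lemma 3. (Anti-concentration).** Let $f_1,\dots,f_n$ be independent uniform signs with average $\bar f$, and let $Y=\frac1t\sum_sf_{X_s}-\bar f$. Then $\|Y\|_p\ge c\Psi(p)$ for $p\ge1$.

*Proof:* We have $\mathbb E[Y|f]=\bar d^{\,T}f$ and
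$$\ln\mathbb E\exp(\theta t\,\bar d^{\,T}f)\le\min\{\theta t\|\bar d\|_1,\ \theta^2t^2\|\bar d\|_2^2\}.$$
Together with (6), (8) and Lemma 2, this gives
$$\ln\mathbb E\exp(\theta tY)\le C\theta t\Phi(\theta)\quad\text{for all }\theta>0.\tag{12}$$
Now fix the smallest $\theta$ at which $\Phi(\theta)=1$ or $\theta t\Phi(\theta)=p$. Write $\Phi=\Phi(\theta)$ and $\kappa=\theta t\Phi$. Then $\Psi(p)/2\le\Phi\le1$ and $1\le\kappa\le p$. We construct a law $Q$ with
$$\mathbb E_QY\ge\Phi/40,\qquad \mathrm{KL}(Q|\mathbb P)\le\kappa.\tag{13}$$

*The law.* Let $\alpha=1/t+\theta/n$ and $\gamma=\frac\theta4(\alpha I_n+\Lambda)^{-1}d_0$. The vector $(\alpha I_n+\Lambda)^{-1}e_i=\sum_{s\ge0}(1+\alpha)^{-s-1}\pi_s$ is nonnegative. By the Markov property at the hitting time of $v_i$, its largest entry is the $i$th. Using also $\mu_n\le3/2$, we obtain
$$-\tfrac14\le\gamma_x\le\gamma_i=\tfrac\Phi4,\quad 1_n^T\gamma=0,\quad(\Lambda\gamma)_i\le\tfrac32\gamma_i,\quad\|\gamma\|_2^2+t\gamma^T\Lambda\gamma\le\kappa.\tag{14}$$

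The signs held by the nodes form a Markov chain $\eta_s\in\{-1,1\}^n$ with a symmetric transition matrix $K$ and uniform initial law. Let $\psi(\eta)=\exp(\gamma^T\eta/2)$. Let $Q$ be the chain with transitions $K(\eta,\eta')\psi(\eta')/K\psi(\eta)$, started from its reversible law $\nu\propto\psi\cdot K\psi$.

For $e=\{x,y\}$, let $\gamma^e$ be $\gamma$ with entries $x$ and $y$ replaced by their average. Then $\nu$ is a mixture of the product laws proportional to $\exp(\eta^T\gamma^e)$. The mixture weights are $\omega_e\chi_e/\chi$, where
$$\chi_e=\frac{\cosh^2((\gamma_x+\gamma_y)/2)}{\cosh\gamma_x\cosh\gamma_y},\qquad\chi=\sum_e\omega_e\chi_e .$$
As $0\le(\ln\cosh)''\le1$, we have $1\ge\chi_e\ge\exp(-(\gamma_x-\gamma_y)^2/4)\ge15/16$.

*The mean.* By stationarity, $\mathbb E_QY$ is the mixture average of $\tanh\gamma_i^e-\frac1n\sum_x\tanh\gamma_x^e$. The difference $\gamma_i-\gamma_i^e$ is nonnegative, with average at most $\frac{16}{15}\cdot\frac12(\Lambda\gamma)_i\le\frac45\gamma_i$. The averages of $|\gamma_i^e|$ and of $\|\gamma^e\|_1/n$ are at most $2\gamma_i$. Since $|\tanh x-x|\le|x|/48$ for $|x|\le1/4$, we get $\mathbb E_QY\ge(\frac15-\frac1{12})\gamma_i\ge\Phi/40$.

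*The entropy.* By convexity, the initial law contributes at most $\max_e\|\gamma^e\|_2^2/2\le\|\gamma\|_2^2/2$. By stationarity and Jensen's inequality, each transition contributes
$$\mathbb E_\nu\ln\frac\psi{K\psi}\le\ln\mathbb E_\nu\frac\psi{K\psi}=-\ln\chi\le\tfrac14\gamma^T\Lambda\gamma .$$
So (14) gives (13).

Put $\zeta=80\theta tY$. The entropy inequality and (13) give $\mathbb E\,\mathrm e^\zeta\ge\mathrm e^\kappa$, while (12) gives $\mathbb E\,\mathrm e^{2\zeta}\le\mathrm e^{C\kappa}$. By the Cauchy–Schwarz inequality,
$$1\le\mathrm e^\kappa-\mathrm e^{\kappa/2}\le\big(\mathrm e^{C\kappa}\,\mathbb P(\zeta>\kappa/2)\big)^{1/2}.$$
Hence $\mathbb P(Y>\Phi/160)\ge\mathrm e^{-Cp}$, and the claim follows. □

Below, $\sup_H$ runs over the symmetric matrices with zero diagonal and entries in $[-1,1]$. The sample is then fixed, and only the algorithm is random.

**Theorem 1. (Error of $U1$-gossip).** For all $p\ge1$,
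$$\sup_H\Big\|\frac{z_i^t}t-U_n(v_i)\Big\|_p\asymp\|\bar d\|_1+\Psi(p).$$

*Proof:* The upper bound follows from Lemma 2 and the formula for the bias. For any sign vector $f$, the $i$th column of $H$ can be taken to be $(f-f_i1_n)/2$, which gives the error $Y/2$. Taking $f$ to be the signs of $\bar d$ gives the first term. Lemma 3 shows that some $f$ gives the second. □

### 3.2 Computing $U_n$

**Algorithm 2** ($U2$-gossip). Every node has two traveling registers, both starting with its observation. At each iteration two pairs are drawn independently. One pair swaps first registers and the other swaps second registers. Every node adds the value of $h$ on its two registers to a running sum.

With $(X_s')$ an independent copy of $(X_s)$, the estimate at $v_i$ is
$$\hat U_n^i=\frac n{n-1}\frac{z_i^t}t,\qquad z_i^t=\sum_sH_{X_sX_s'}.$$
Up to the factor $n/(n-1)$, its error is $E_H=z_i^t/t-1_n^TH1_n/n^2$. Given the sample, the mean of $E_H$ is $\frac1t\sum_sG_s$, where
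$$G_s=\sum_{j,k}H_{jk}\Big(\pi_s(j)\pi_s(k)-\frac1{n^2}\Big)=\sum_{j,k}H_{jk}\Big(d_s(j)\pi_s(k)+\frac{d_s(k)}n\Big).\tag{15}$$
The largest possible value of this mean is
$$b=\sum_{j\ne k}\Big|\frac1t\sum_s\pi_s(j)\pi_s(k)-\frac1{n^2}\Big|\le\frac2t\sum_s\|d_s\|_1.\tag{16}$$
Under $\sup_{P,h}$, the sample is i.i.d. and norms are taken over both the sample and the algorithm.

**Theorem 2. (Error of $U2$-gossip).** For every connected graph, node $v_i$, $t\ge1$ and $p\ge1$,
$$\sup_H\|\hat U_n^i-U_n\|_p\asymp b+\Psi(p),\qquad \sup_{P,h}\|\hat U_n^i-U_n\|_p\asymp\Psi(p).\tag{17}$$

*Proof: Upper bounds.* Fix the sample. Apply Lemma 2 given $(X_s')$, and then to $\mathbb E[z_i^t|X']=\sum_s(H\pi_s)(X_s')$. This bounds the centered error by $C\Psi(p)$, which gives the first upper bound.

For an i.i.d. sample, $\mathbb EG_s=-U\|d_s\|_2^2$. By (15), changing $Z_j$ changes $G_s$ by at most $c_j=4(|d_s(j)|+\|d_s\|_1/n)$, and $\sum_jc_j^2\le64\|d_s\|_2^2$. The inequality of McDiarmid (1989), $\mathbb P(|G_s-\mathbb EG_s|>y)\le2\exp(-2y^2/\sum_jc_j^2)$, then gives $\|G_s\|_p\le C\sqrt p\,\|d_s\|_2$. Also $|G_s|\le2\min\{1,\|d_s\|_1\}$. By (6) and (8),
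$$\Big\|\frac1t\sum_sG_s\Big\|_p\le C\min\{1,\sqrt{p\bar R},n\bar R\}\le C\Psi(p).$$

*Lower bounds.* Let $N=\sup_{P,h}\|E_H\|_p$. Since $\sup_H\|E_H\|_p\ge\max\{b,N\}$, it suffices to show $N\ge c\Psi(p)$.

Let $P$ be uniform on $[-1,1]$, and put $f_j=\operatorname{sign}Z_j$ and $\tau=\frac1t\sum_s\|d_s\|_2^2$. The kernel $1\{z\ne z'\}$ has $\mathbb EE_H=-\tau$, so $\tau\le N$. For the kernel $\frac12(\operatorname{sign}z+\operatorname{sign}z')1\{z\neq z'\}$, direct computation gives
$$\mathbb E[E_H|f,X]=\Big(\frac12-\frac1n\Big)Y+\frac12\bar d^{\,T}f-J,\qquad J=\frac1t\sum_sf_{X_s}d_s(X_s).\tag{18}$$
Here $|\mathbb E[J|f]-\bar d^{\,T}f/n|\le\tau$. Thus $\mathbb E[E_H|f]$ is within $\tau$ of $(1-2/n)\bar d^{\,T}f$. It follows that $\|\bar d^{\,T}f\|_p\le4N$ and $\|\mathbb E[J|f]\|_p\le2N$.

Fix $\epsilon>0$. Apply Lemma 2 to the terms of $J$ with $\|d_s\|_2\le\epsilon$. The remaining terms have $|d_s(X_s)|\le\|d_s\|_2^2/\epsilon$. Hence $\|J-\mathbb E[J|f]\|_p\le C\epsilon\Psi(p)+2\tau/\epsilon$. Now (18) and Lemma 3 give
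$$c\Psi(p)\le\tfrac14\|Y\|_p\le(5+2/\epsilon)N+C\epsilon\Psi(p).$$
A small universal $\epsilon$ completes the proof. □

To compare with (3), note that $\|d_s\|_1\le\min\{2,\sqrt n\,\mathrm e^{-\mu_2s/3}\}$. By (8), (16) and a union bound, with probability $1-\delta$ every node satisfies
$$|\hat U_n^i-U_n|\le C\max_{j,k}|H_{jk}|\left(\sqrt{\frac{R(0)\ln(2n/\delta)}t}+\frac{\ln n}{\mu_2t}\right),\tag{19}$$
with $R$ taken at that node. Here $\max|H_{jk}|\le\|H\|_2$, $R(0)\le1/\mu_2$ and $\mu_2\le2/(n-1)$. So the first term of (3) is improved by a factor of at least $cn^{3/2}$. Often $R(0)$ is also far below the quantity $1/\mu_2$ given by spectral gap methods:

| Graph | Order of $1/\mu_2$ | Order of $R(0)$ |
|---|---|---|
| Ring | $n^3$ | $n^2$ |
| Torus of dimension 2 | $n^2$ | $n\ln n$ |
| Torus of fixed dimension $d\ge3$ | $n^{1+2/d}$ | $n$ |

The shift $\theta/n$ in (5) cannot be omitted. Take a clique on $n-2$ nodes containing $v_i$ and a clique on two nodes, and join all pairs between them with one tiny weight. With $m=2/(n(n-2))$,
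$$\frac m{\alpha+\mu_2}\le R(\alpha)\le n+\frac m{\alpha+\mu_2}.$$
Take $t=\lceil1/\mu_2\rceil$, which is arbitrarily large. The Gaussian expression $\sqrt{p\bar R}$ is at least $c\sqrt p/n$, whereas $\Psi(p)\le2/(n-2)+2\sqrt{pn/t}$. Thus no formula of the form $\sqrt p$ times a standard deviation is sharp on all graphs.

The global iteration count can also be removed. Let $v_i$ evaluate $h$ on its registers only when its first register is about to be swapped, using their contents before that iteration. Let $\tilde U_n^i$ be $n/(n-1)$ times the average of these values, and zero if there are none.

**Corollary 1. (Local counting).** For every $H$, with probability at least $1-\delta$ one has $|\tilde U_n^i-U_n|\le C\big(b+\Psi(\ln(4/\delta))\big)$.

*Proof:* Put $p=\ln(4/\delta)$. If $q_it<8p$, the claim is trivial by (7). Otherwise, let $I_s$ indicate an evaluation at iteration $s$, and let $V_s=H_{X_sX'_s}-1_n^TH1_n/n^2$. Chernoff's bound gives $\sum_sI_s\ge q_it/2$ with probability at least $1-\mathrm e^{-p}$. Next,
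$$\sum_sI_sV_{s-1}=\sum_s(I_s-q_i)V_{s-1}+q_i(tE_H+V_0-V_t).$$
The first sum on the right is a martingale, with increments bounded by $2$ and conditional variances at most $4q_i$. By Freedman (1975), its absolute value is at most $C\sqrt{q_itp}$ with probability at least $1-2\mathrm e^{-p}$. Theorem 2 bounds $E_H$ with probability at least $1-\mathrm e^{-p}$. Divide by $\sum_sI_s$ and use (7). □

### 3.3 Estimating $U$

The worst kernels in Theorem 2 are essentially linear. We now show how much is gained when the linear part of (2) is small. From here on the sample is i.i.d. Put
$$g_1=\frac1t\sum_{s=0}^{t-1}\rho_s,\qquad g_2=\frac1t\sum_{s=0}^{t-1}\rho_s^2,\qquad M=tg_1\ge1.\tag{20}$$
By the Markov property, a token makes on average at most $M$ visits to $v_i$ in any $t$ consecutive iterations.

Let $\beta=1-1/t$. Define the $t\times t$ matrices $T$ and $S$ by
$$T_{sl}=\rho_{l-s}1\{l>s\},\qquad S_{ss}=1,\qquad S_{sl}=\tfrac12\beta^{|s-l|}\rho_{|s-l|}\quad(s\ne l).$$
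Both have nonnegative entries, with row and column sums at most $M$. Hence their operator norms are at most $M$. Moreover $\operatorname{tr}S^2\le t^2g_2$.

**Proposition 4. (The covariance matrix).** For all $x\in\mathbb R^t$,
$$\|x\|_2^2\le2x^TSx,\qquad x^TTx\le Cx^TSx,\qquad\|Tx\|_2^2+\|T^Tx\|_2^2\le CM\,x^TSx.$$

*Proof:* For $|\lambda|\le1$ put $y_s=\sum_{l\ge s}\lambda^{l-s}x_l$. Since $x_s=y_s-\lambda y_{s+1}$,
$$Q_\lambda:=\sum_{s,l}\lambda^{|s-l|}x_sx_l=y_1^2+(1-\lambda^2)\sum_{s\ge2}y_s^2\ge(1-\lambda^2)\|y\|_2^2 .$$
The first claim follows from $2x^TSx=\|x\|_2^2+\sum_k\phi_k(i)^2Q_{\beta\lambda_k}$.

Let $y'$ be defined like $y$, with $\beta\lambda$ in place of $\lambda$. Subtracting the two recursions gives $|y_s-y_s'|\le\|y'\|_1/t\le\|y'\|_2/\sqrt t$. Since $1-\beta^2\lambda^2\ge\max\{1/t,1-\lambda^2\}$, we obtain
$$Q_\lambda\le8Q_{\beta\lambda},\qquad\|y\|_2^2\le\frac{4Q_{\beta\lambda}}{1-\beta^2\lambda^2}.$$
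Now average over $\lambda=\lambda_k$ with weights $\phi_k(i)^2$. The average of $Q_\lambda$ is $\|x\|_2^2+2x^TTx$, which gives the second claim. The average of $y$ is $x+Tx$, and
$$\sum_k\frac{\phi_k(i)^2}{1-\beta^2\lambda_k^2}\le\sum_{s\ge0}\beta^s\rho_s\le\frac M{1-\mathrm e^{-1}}.$$
The Cauchy–Schwarz inequality gives the bound on $Tx$. Reversing time exchanges $T$ with $T^T$ and preserves $S$. □

Unlike Lemma 2, part (b) of the next bound retains cancellations between different iterations.

**Lemma 4. (Bernstein inequality).**

(a) If $0\le f(s,j)\le c/M$, then $F=\sum_sf(s,X_s)$ satisfies $\ln\mathbb E\,\mathrm e^F\le4\,\mathbb EF$.

(b) If $x(z)\in\mathbb R^t$ satisfies $\mathbb Ex(Z_1)=0$ and $\|x(z)\|_\infty\le c/M$ for all $z$, then
$$\ln\mathbb E\exp\sum_sx_s(Z_{X_s})\le C\,\mathbb E\big[x(Z_1)^TSx(Z_1)\big].\tag{21}$$

*Proof:* (a) Use (10) with $k_s=\mathrm e^{9f(s,j)}-1\le18f(s,j)$. For small $c$ we have $u_s\le2$, so $\ln\mathbb E\,\mathrm e^{A_j}\le36\sum_s\pi_s(j)f(s,j)$. Apply Lemma 1.

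(b) Let $A_j=9\sum_sx_s(Z_j)1\{X_s=j\}$. Apply Lemma 1 given the sample, and then use independence of the $Z_j$ and Jensen's inequality. The left side of (21) is at most
$$\frac19\sum_j(\mathbb E\,\mathrm e^{A_j}-1)=\frac19\mathbb E[k^Tu].$$
Here $k_s=\mathrm e^{9x_s(Z_1)}-1$, and we used (10) with $\sum_j\pi_s(j)=1$.

With $K=\mathrm{diag}(k)$, equation (10) reads $u-1_t=Tk+TK(u-1_t)$. For small $c$ we have $M\|k\|_\infty\le1/2$, so $\|u-1_t\|_2\le2\|Tk\|_2$. By Proposition 4,
$$k^Tu=k^T1_t+k^TTk+(T^Tk)^TK(u-1_t)\le k^T1_t+Ck^TSk .$$
Since $|k_s-9x_s|\le Cx_s^2$, we have $k^T1_t\le9x^T1_t+C\|x\|_2^2$ and $k^TSk\le Cx^TSx+CM\|x\|_\infty^2\|x\|_2^2$. Thus $k^Tu\le9x^T1_t+Cx^TSx$, and the first term has mean zero. □

The usual proof of the Hanson–Wright inequality linearizes a quadratic form with a Gaussian vector, see Rudelson and Vershynin (2013). Lemma 4 only admits bounded coefficients, so we use the sine of a Gaussian vector instead.

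**Lemma 5. (Quadratic forms).** Let $|f|\le1$, $\mathbb Ef(Z_1)=0$ and $\mathbb Ef(Z_1)^2=v$. Put $\xi_s=f(Z_{X_s})$. For $0<\theta\le c/M$,
$$\ln\mathbb E\exp(\theta^2\xi^TS\xi)\le C\theta^2v\,t^2g_2+1.\tag{22}$$

*Proof:* Let $G\sim\mathcal N(0,S)$ be independent of $\xi$, and let $\vartheta=\sqrt8\,\theta\le1/M$. Sines are taken entrywise.

Fix $\xi$, and put $Q=\xi^TS\xi$ and $m=\vartheta S\xi/2$. Then $\|m\|_\infty\le1/2$ and $\|m\|_2^2\le\vartheta Q/4$, so
$$\xi^T\sin m\ge\xi^Tm-\tfrac16\sum_s|m_s|^3\ge\tfrac{23}{48}\vartheta Q .$$
Shifting $G$ by $m$ has relative entropy $\vartheta^2Q/8$, and $\mathbb E\sin(G+m)=\mathrm e^{-1/2}\sin m$. The entropy inequality gives
$$\ln\mathbb E_G\exp(\vartheta\,\xi^T\sin G)\ge\Big(\frac{23}{48\sqrt{\mathrm e}}-\frac18\Big)\vartheta^2Q\ge\theta^2Q.$$
Exponentiate, average over $\xi$, and apply (21) given $G$. With $V=\|S^{1/2}\sin G\|_2$,
$$\mathbb E\exp(\theta^2\xi^TS\xi)\le\mathbb E\exp(C\theta^2vV^2).$$

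Now $\mathbb E[\sin G_s\sin G_l]=\mathrm e^{-1}\sinh S_{sl}\le S_{sl}$, so $\mathbb EV^2\le\operatorname{tr}S^2\le t^2g_2$. Also, $V$ is an $M$-Lipschitz function of a standard Gaussian vector. Gaussian concentration therefore gives $\mathbb E\exp((V-\mathbb EV)^2/(4M^2))\le\sqrt2$. For small $c$, the claim follows from $V^2\le2\mathbb EV^2+2(V-\mathbb EV)^2$. □

**Theorem 3. (Error of $U2$-gossip and degeneracy).** For every connected graph, node $v_i$, $t\ge1$, $p\ge2$, law $P$ and kernel $h$,
$$\|\hat U_n^i-U\|_p+\|\hat U_n^i-U_n\|_p\le C\big(\sigma_1\sqrt{pg_1}+\sigma_2\sqrt{pg_2}+pg_1\big).\tag{23}$$
Moreover, for every $\sigma\in[0,1]$,
$$\sup_{P,h:\ \sigma_1\le\sigma}\|\hat U_n^i-U\|_p\asymp\min\big\{1,\ \sigma\sqrt{pg_1}+\sqrt{pg_2}+pg_1\big\}.\tag{24}$$

*Proof: Upper bound.* Let $D=\#\{s:X_s=X_s'\}$. Then $\mathbb ED=\sum_s\rho_{2s}\le3M$. For $\theta=c/M$, apply Lemma 4(a) given $X'$, and then to $4\theta\sum_s\pi_s(X_s')$. This gives $\ln\mathbb E\,\mathrm e^{\theta D}\le16\theta\,\mathbb ED$, so $\|D\|_p\le CpM$.

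Let $(Z_j')$ be an independent copy of the sample. For bounded functions $h_{jk}$, the decoupling inequality (de la Peña and Giné (1999), Theorem 3.1.1) states that
$$\Big\|\sum_{j\ne k}h_{jk}(Z_j,Z_k)\Big\|_p\le C\Big\|\sum_{j\ne k}h_{jk}(Z_j,Z_k')\Big\|_p .$$
Apply it given the paths, with $h_{jk}=\#\{s:X_s=j,X'_s=k\}\,(h-U)$. Restoring the diagonal terms and using (2) gives
$$\|z_i^t-tU\|_p\le C(\|F_1\|_p+\|F_2\|_p+\|D\|_p),$$
where $F_1=\sum_sh_1(Z_{X_s})$ and $F_2=\sum_sh_2(Z_{X_s},Z'_{X_s'})$.

Let $|\theta|\le c/M$. By (21), $\ln\mathbb E\,\mathrm e^{\theta F_1}\le C\theta^2\sigma_1^2t^2g_1$. For $F_2$, put $\xi_s^z=h_2(z,Z'_{X_s'})/4\in[-1,1]$. Apply (21) given $(Z',X')$, then Hölder's inequality, and then Lemma 5:
$$\begin{aligned}\ln\mathbb E\,\mathrm e^{\theta F_2}&\le\ln\mathbb E\exp\Big(C\theta^2\int(\xi^z)^TS\xi^z\,dP(z)\Big)\\&\le\int\ln\mathbb E\exp\big(C\theta^2(\xi^z)^TS\xi^z\big)\,dP(z)\le C'\theta^2\sigma_2^2t^2g_2+1 .\end{aligned}$$
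Proposition 3(a), optimized over $\theta\le c/M$, bounds $\|z_i^t/t-U\|_p$ by the right side of (23).

As $\rho_{2s}\ge1/n$, we have $g_1\ge1/(2n)$, and hence $|\hat U_n^i-z_i^t/t|\le Cg_1$. Averaging $z_i^t/t$ over the paths and over all permutations of the sample gives $(1-\mathbb ED/t)U_n$. Thus $\|U_n-U\|_p\le\|z_i^t/t-U\|_p+3g_1$. This proves (23). Since the error is bounded, it also proves the upper bound in (24).

*Lower bound: reduction to signs.* We may assume that $p=2m$ is an even integer. Let $N$ be the supremum in (24). Take $P$ uniform on $[-1,1]$ and $f_j=\operatorname{sign}Z_j$. We use the three kernels whose off-diagonal values are $1$, $f_jf_k$ and $\sigma(f_j+f_k)/2$. All have $\sigma_1\le\sigma$.

The first kernel gives $\|D/t\|_p\le N+1/n$. For the second, orthogonality of the products $f_jf_k$ and the Cauchy–Schwarz inequality give $\mathbb E[(z_i^t)^2|X,X']\ge(t-D)^2/n^2$. Hence $N\ge(1-1/n-N)/n$, so $N\ge1/(2n)$ and $\|D\|_p\le3tN$. The diagonal terms can therefore be restored at a cost of $3tN$.

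Let $f'$ be an independent copy of $f$, and put $L=\sum_sf_{X_s}$ and $F=\sum_sf_{X_s}f'_{X_s'}$. Every monomial in independent signs has mean $0$ or $1$. Expanding the $p$th powers given the paths thus shows that
$$\|L\|_p\le\Big\|\sum_s(f_{X_s}+f_{X'_s})\Big\|_p,\qquad\|F\|_p\le\Big\|\sum_sf_{X_s}f_{X_s'}\Big\|_p .$$
The last two kernels now give
$$\sigma\|L\|_p+\|F\|_p\le CtN.\tag{25}$$

*The terms with $g_1$.* We have $L/t=Y+\bar f$ and $\mathbb E[L/t\,|\bar f]=\bar f$. So $\|L/t\|_p\ge\max\{\|\bar f\|_p,\|Y\|_p/2\}$. By (6), $g_1\le1/n+25\bar R$. If $\bar R\le1/n$, use the binomial estimate $\|\bar f\|_p\ge c\min\{1,\sqrt{p/n}\}$. Otherwise use Lemma 3 and (8). In both cases
$$\|L\|_p\ge ct\min\{1,\sqrt{pg_1}\}.\tag{26}$$
By independence and the Cauchy–Schwarz inequality,
$$\mathbb EF^p=\sum_{s_1,\dots,s_p}\big(\mathbb E[f_{X_{s_1}}\cdots f_{X_{s_p}}]\big)^2\ge t^{-p}(\mathbb EL^p)^2.\tag{27}$$
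Hence $N\ge c\min\{1,pg_1\}$, which settles the case $pg_1\ge1$. If $pg_1<1$, then (25)–(27) give $N\ge c(\sigma\sqrt{pg_1}+pg_1)$, and also $m\le t$.

*The term with $g_2$.* Take $m$ disjoint blocks of $\ell=\lfloor t/m\rfloor$ consecutive iterations. In (27), keep only the tuples with exactly two indices in each block. For $s,l$ in one block, the event $X_s=X_l$ has probability $\rho_{|s-l|}$ and depends only on the swaps between these two times. These events are therefore independent across blocks. The mean of the product of signs is at least the probability that they all occur, so
$$\mathbb EF^{2m}\ge\frac{(2m)!}{2^m}V^m,\qquad V=\sum_{s,l=1}^{\ell}\rho_{|s-l|}^2\ge\frac\ell2\sum_{0\le s\le\ell/2}\rho_s^2 .$$
In particular $\|F\|_p\ge cm\sqrt V$.

The spectral expansion gives $\rho_s\le\rho_{2j}$ whenever $2j\le s$. Hence $\rho_s\le2M/s$ for $0<s<t$, and $\sum_{\ell/2<s<t}\rho_s^2\le4M^2/\ell$. It follows that $\ell tg_2\le2V+4M^2$. Since $t\le2m\ell$,
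$$mt^2g_2\le4m^2V+8m^2M^2\le C\|F\|_p^2+2t^2(pg_1)^2\le Ct^2N^2 .$$
Thus $N\ge c\sqrt{pg_2}$, which completes the proof. □

As an example, consider the ring after $\tau=t/n$ units of time, with $2\le\tau\le n^2$. There $\rho_s\asymp(1+s/n)^{-1/2}$ for $s\le t$, so $g_1\asymp\tau^{-1/2}$ and $g_2\asymp(\ln\tau)/\tau$. With $p=\ln(1/\delta)$, the worst-case error in (24) is, up to truncation at one,
$$\frac{\sqrt p}{\tau^{1/4}}\quad\text{for general kernels},\qquad\frac{\sqrt{p\ln\tau}+p}{\sqrt\tau}\quad\text{for degenerate kernels}.$$
Degeneracy therefore doubles the exponent of convergence. Both rates are free of $n$ and apply before the tokens have mixed, a range in which (3) is vacuous.

## 4. CONCLUSION

The worst-case error of $U2$-gossip is of order $b+\Psi(\ln(1/\delta))$ on every connected graph, and the same upper bound holds when a node counts only its own exchanges. This answers both questions of Pelckmans and Suykens (2009). For i.i.d. data the term $b$ disappears, and Theorem 3 gives the exact order of the gain from degeneracy in estimating $U$.

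The constants have not been optimized. The lower bounds concern $U1$-gossip and $U2$-gossip, and do not cover schemes such as GoSta which also average the estimates. It remains open to find the analogue of (24) for kernels of order three and higher.
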